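\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\hu}{\widehat{\boldsymbol{u}}}
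\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\dto}{\xrightarrow{\mathcal D}}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Oracle Property for Distributed Penalized
$L^k$-Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are held on several machines, a sparse $L^k$-quantile regression,
$1<k\le2$, can be fitted by penalizing a communication-efficient surrogate
loss. Atanane, Mkhadri and Oualkacha showed that, for fixed dimension and a
fixed number of machines, the SCAD and adaptive LASSO versions of this
estimator have the oracle property. We give a short, self-contained proof of
both results. A scalar inequality, obtained by scaling, linearizes the
empirical gradient with an explicit remainder bound that holds for all
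parameter values at once. Consistency, sparsity and asymptotic normality are
then read from the first-order condition. The proof uses no expansion of the
objective, convexity lemma, argmin theorem or empirical process bound. It
applies to every local minimizer, to the SCAD penalty and its local linear
approximation, and to any root-$n$ consistent initial estimator.
\end{abstract}

\section{Introduction}

Large samples are often stored at several sites, and moving them to one place
can be costly or forbidden. In the surrogate likelihood method of
\citet{jordan}, each site transmits only its gradient at an initial estimator.
One site then minimizes its own loss, corrected by a linear term built from
these gradients.

Such data are also often skewed, which motivates asymmetric losses. For
$\tau\in(0,1)$, the $\tau$-th $L^k$-quantile of a random variable $Y$ is
\begin{equation}\label{eq:quantile}
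Q_{\tau,k}(Y)=\arg\min_{\theta\in\mathbb R}
\E\{\ell_{\tau,k}(Y-\theta)-\ell_{\tau,k}(Y)\},\qquad
\ell_{\tau,k}(s)=\Psi_\tau(s)|s|^k,
\end{equation}
where $\Psi_\tau(s)=|\tau-\mathbf 1\{s<0\}|$. It is a quantile at $k=1$ and an
expectile at $k=2$. Regression with $1<k\le2$ was studied by \citet{jiang}, and
distributed penalized expectile regression by \citet{pan}. Recently,
\citet{amo} combined the surrogate $L^k$ loss with the smoothly clipped
absolute deviation (SCAD) penalty \citep{fanli} and the adaptive LASSO
\citep{zou}. Their main theorem says that the SCAD estimator is root-$N$
consistent, sets the inactive coefficients to zero, and is asymptotically
normal on the active ones. A companion theorem treats the adaptive LASSO.

Their proof works with the objective function, along the lines of
\citet{wuliu}. It derives a pointwise quadratic expansion from mean and
variance estimates, and makes it uniform by the convexity lemma of
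\citet{pollard}. Two comparisons of objective values give the rate and the
sparsity. The limit law comes from a block covariance calculation and the
argmin lemma of \citet{hjort}, with a further argmin theorem for the adaptive
LASSO. We know of no other proof of these theorems. General theories of
penalized estimating equations work with the gradient instead, but they need
its uniform linearization, which is the main difficulty here.
\citet{johnson} assume it, and \citet{gauss} use chaining inequalities under
stochastic smoothness conditions. The textbook device of dominating the Hessian
near the true parameter fails for $k<2$, because
$\sup_{|t|\le r}\ell''_{\tau,k}(s-t)=\infty$ whenever $|s|\le r$.

We observe that the Taylor remainder can be dominated even though the Hessian
cannot. With $\psi=\ell'_{\tau,k}$ and $\alpha=(k-1)/2$, homogeneity gives
\[
|\psi(s)-\psi(s-t)-\psi'(s)t|\le C|s|^{\alpha-1}|t|^{1+\alpha}
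\qquad(s\ne0,\ t\in\mathbb R),
\]
and $|s|^{\alpha-1}$ is integrable at zero. Since the right side is a product
of a function of the error and a function of the perturbation, Markov's
inequality for one random variable controls the remainder at all parameter
values. We can therefore substitute the initial and final estimators directly
into the linearization. The initial estimator cancels, and the three assertions
of the theorem follow from one equation, for both penalties. The only limit
theorem quoted is Lyapunov's central limit theorem.

The ingredients have precedents. The overall scheme is that of \citet{cramer}.
Fractional Taylor remainders with a negative moment are used for the spatial
median \citep[see][]{mottonen}, and linear representations for $L^k$ regression
are classical \citep{bai,arcones}. \citet{elhanchi} obtain excess risk bounds
from pointwise inequalities for the power loss, assuming an error moment of
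order $2(k-2)$, which is infinite in our setting when $k\le3/2$. We localize by
the usual argument of shrinking along a ray \citep[compare][Lemma~2]{hjort},
and we bound all local minimizers by multiplying the first-order condition by
the estimation error, as do \citet{loh}. Sparsity comes from comparing the
score with the slope of the penalty, as in \citet{fanli} and \citet{zou}. The
cancellation of the initial estimator is the mechanism of \citet{jordan} for
smooth losses. Our contribution is to show that the inequality above lets these
elementary arguments prove the theorems on the whole range $1<k\le2$.

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:discussion} comments on their scope.
The Appendix contains the complete proofs.

\section{Methodology}\label{sec:method}

There are $V$ machines with $n$ observations each, and $N=nV$. The data satisfy
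\[
Y_{\nu i}=\bX_{\nu i}^\top\bbeta^\star+\varepsilon_{\nu i},
\qquad \nu=1,\dots,V,\quad i=1,\dots,n,
\]
with $\bbeta^\star\in\mathbb R^p$. Up to additive constants, the local and
global losses are
\[
\cR_\nu(\bbeta)=\frac1n\sum_{i=1}^n
\ell_{\tau,k}(Y_{\nu i}-\bX_{\nu i}^\top\bbeta),\qquad
\cR_N(\bbeta)=\frac1V\sum_{\nu=1}^V\cR_\nu(\bbeta).
\]
Given an initial estimator $\bbeta^0$, the surrogate loss on a fixed machine
$\nu$ is
\[
\tR(\bbeta)=\cR_\nu(\bbeta)
+\{\nabla\cR_N(\bbeta^0)-\nabla\cR_\nu(\bbeta^0)\}^\top\bbeta .
\]
For $\lambda>0$ and a fixed $a>2$, the SCAD penalty is determined by
$\gamma_\lambda(0)=0$ and
$\gamma'_\lambda(s)=\min\{\lambda,(a\lambda-s)_+/(a-1)\}$, $s\ge0$. In
particular,
\begin{equation}\label{eq:scad}
0\le\gamma'_\lambda\le\lambda,\qquad
\gamma'_\lambda=\lambda\ \text{ on }[0,\lambda],\qquad
\gamma'_\lambda=0\ \text{ on }[a\lambda,\infty).
\end{equation}
There are two SCAD objectives,
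\begin{equation}\label{eq:S}
\tR(\bbeta)+\sum_{l=1}^p\gamma_\lambda(|\beta_l|)
\qquad\text{and}\qquad
\tR(\bbeta)+\sum_{l=1}^p\gamma'_\lambda(|\beta^0_l|)\,|\beta_l|,
\end{equation}
the second being the local linear approximation of \citet{zouli}. \citet{amo}
define their estimator by the second and write their proof for the first. We
cover both, and let $\hbeta^{(S)}$ be any measurable choice of local minimizer
of either one. The adaptive LASSO estimator $\hbeta^{(A)}$ minimizes
\begin{equation}\label{eq:A}
\tR(\bbeta)+\lambda\sum_{l=1}^p
\bigl(|\widehat\beta^{(L)}_l|+1/n\bigr)^{-\iota}|\beta_l|,
\end{equation}
where $\iota>0$ and $\hbeta^{(L)}$ is a root-$n$ consistent preliminary
estimator. \citet{amo} take a LASSO fit and use its root-$n$ consistency in
their proof; we verify that property after the proof of Theorem~\ref{thm:al}.

Minimizers exist as soon as the local design has rank $p$. Indeed, $\cR_\nu$
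then grows like $\|\bbeta\|^k$ and dominates the linear term, while the
penalties are continuous and nonnegative.

\section{Asymptotic Theory}\label{sec:theory}

Throughout, $p$ and $V$ are fixed, $n\to\infty$, and $\lambda=\lambda_n$. The
design is deterministic or conditioned upon. The first $m$ coordinates of
$\bbeta^\star$ are nonzero and the others vanish. We split parameter vectors
accordingly into blocks $\bbeta_1\in\mathbb R^m$ and
$\bbeta_2\in\mathbb R^{p-m}$. The following are the assumptions of \citet{amo}.

\begin{assumption}\label{as:error}
Let $1<k\le2$ and $0<\tau<1$.
\begin{enumerate}[(i)]
\item The $N$ errors are independent copies of a variable $\varepsilon$ whose
density is continuous and positive near zero, with
$Q_{\tau,k}(\varepsilon)=0$ and $\E|\varepsilon|^{2k}<\infty$.
\item The $N$ residuals
$\varepsilon^0_{\nu i}=Y_{\nu i}-\bX_{\nu i}^\top\bbeta^0$ are also i.i.d.\
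with the law of $\varepsilon$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:design}
For each $\nu$, the matrix $n^{-1}\sum_i\bX_{\nu i}\bX_{\nu i}^\top$ converges
to the same positive definite $\bSigma$, with leading $m\times m$ block
$\bSigma_{11}$. Moreover, $N^{-1}\sum_{\nu,i}\|\bX_{\nu i}\|^4=O(1)$.
\end{assumption}

\begin{assumption}\label{as:scad}
For SCAD, $\lambda\to0$ and $\sqrt n\,\lambda\to\infty$.
\end{assumption}

\begin{assumption}\label{as:al}
For the adaptive LASSO, $\sqrt n\,\lambda\to0$ and
$n^{(1+\iota)/2}\lambda\to\infty$.
\end{assumption}

The first two derivatives of the loss are
\[
\psi(s)=k\Psi_\tau(s)|s|^{k-1}\sgn(s),\qquad
\psi'(s)=k(k-1)\Psi_\tau(s)|s|^{k-2}\quad(s\ne0).
\]
Put $\varkappa=\E\psi'(\varepsilon)$, $\varrho=\E\psi(\varepsilon)^2$,
$\varsigma=\operatorname{Var}\psi(\varepsilon^0_{\nu i})$,
$\vartheta=\operatorname{Cov}\{\psi(\varepsilon^0_{\nu i}),
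\psi(\varepsilon_{\nu i})\}$, and
\[
\upsilon=V\varrho+(V-1)\varsigma+2(1-V)\vartheta,\qquad
\widetilde\bSigma_{11}=\frac{\upsilon}{\varkappa^2}\,\bSigma_{11}^{-1}.
\]
The covariance $\vartheta$ may depend on $n$ and on the observation used to
define it. The results hold for any choice of that observation. The next two
statements contain Theorems 1 and 2 of \citet{amo}, who impose the condition
$\lambda\to0$ for part (i) in the paragraph preceding their Theorem~1.

\begin{theorem}[SCAD]\label{thm:scad}
Suppose that Assumptions~\ref{as:error} and~\ref{as:design} hold and that
$\lambda\to0$.
\begin{enumerate}[(i)]
\item \textbf{Consistency.} $\sqrt N\,\|\hbeta^{(S)}-\bbeta^\star\|=O_p(1)$.
\item \textbf{Sparsity.} Under Assumption~\ref{as:scad},
$\mathbb P(\hbeta^{(S)}_2=\bzero)\to1$.
\item \textbf{Asymptotic normality.} Under Assumption~\ref{as:scad},
\[
\sqrt N\,\widetilde\bSigma_{11}^{-1/2}
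\bigl(\hbeta^{(S)}_1-\bbeta^\star_1\bigr)\dto\mathcal N(\bzero,\mathbb I_m).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptive LASSO]\label{thm:al}
If Assumptions~\ref{as:error}, \ref{as:design} and~\ref{as:al} hold, then
$\hbeta^{(A)}$ satisfies the three conclusions of Theorem~\ref{thm:scad}.
\end{theorem}

\begin{remark}[The initial estimator]\label{rem:pilot}
Lemma~\ref{lem:pilot} shows that Assumption~\ref{as:error}(ii) forces
$\bbeta^0-\bbeta^\star=O_p(n^{-1/2})$ and $\upsilon\to\varrho$, and the
assumption is used for nothing else. Both theorems therefore hold without it,
with $\varrho$ in place of $\upsilon$, for every root-$n$ consistent
$\bbeta^0$, however it depends on the data. This gives the pooled oracle
covariance discussed in Remark~6 of \citet{amo}.

One example is the unpenalized local fit. It violates
Assumption~\ref{as:error}(ii), because its residuals obey the constraint
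$\nabla\cR_\nu(\bbeta^0)=\bzero$. It is root-$n$ consistent by
Lemma~\ref{lem:linear}(ii) with $\eta_n=\|\nabla\cR_\nu(\bbeta^\star)\|$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The singular curvature of the $L^k$ loss costs only a negative moment of the
error of order greater than $-1$, and a density bounded near zero supplies it.
The nonconvexity of SCAD enters only through \eqref{eq:scad}, so no particular
local minimizer has to be selected. As in \citet{amo}, the statements concern
exact minimizers with $p$, $V$ and $\bbeta^\star$ fixed. They do not address
growing dimension or the convergence of a numerical algorithm.

\appendix
\section{Proofs}

We write ``w.h.p.'' for ``with probability tending to one'', and $\|\cdot\|$
for the Euclidean or Frobenius norm. Let $\alpha=(k-1)/2\in(0,1/2]$. Since the
density of $\varepsilon$ is bounded near zero, $\E|\varepsilon|^q<\infty$ for
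$-1<q\le2k$. Taking $q=\alpha-1$, $k-2$ and $4(k-1)$ gives
\begin{equation}\label{eq:moments}
\E|\varepsilon|^{\alpha-1}<\infty,\qquad 0<\varkappa<\infty,\qquad
\E\psi(\varepsilon)^4<\infty .
\end{equation}
The bound $|\psi(s)|\le k(1+|s|)$ allows differentiation under the expectation
in \eqref{eq:quantile}, so $\E\psi(\varepsilon)=0$. Let
$\bA=\varkappa\bSigma$, and let $2c>0$ be its smallest eigenvalue.

\begin{lemma}\label{lem:scalar}
There is a constant $C=C(\tau,k)$ such that, for all $s\ne0$ and
$t\in\mathbb R$,
\[
|\psi(s)-\psi(s-t)-\psi'(s)t|\le C|s|^{\alpha-1}|t|^{1+\alpha}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:scalar}}
Both sides are positively homogeneous of degree $k-1=2\alpha$ in $(s,t)$, so we
may take $s=\pm1$. The left side is then $O(t^2)$ on $|t|\le1/2$ by Taylor's
theorem, and $O(|t|)$ on $|t|\ge1/2$ because $\psi$ grows at most linearly. On
both ranges it is $O(|t|^{1+\alpha})$. \eop

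\bigskip
Define the gradient increments
\[
\bD_\nu(\bu)=\nabla\cR_\nu(\bbeta^\star+\bu)-\nabla\cR_\nu(\bbeta^\star)
=\frac1n\sum_{i=1}^n
\{\psi(\varepsilon_{\nu i})-\psi(\varepsilon_{\nu i}-\bX_{\nu i}^\top\bu)\}
\bX_{\nu i}
\]
and their average $\bD_N=V^{-1}\sum_\nu\bD_\nu$.

\begin{lemma}\label{lem:linear}
Let Assumptions~\ref{as:error}(i) and~\ref{as:design} hold. Let $\bD$ be
$\bD_N$ or any $\bD_\nu$, and let $\bu_n$ be arbitrary random vectors.
\begin{enumerate}[(i)]
\item If $\bu_n=o_p(1)$, then $\|\bD(\bu_n)-\bA\bu_n\|\le o_p(1)\|\bu_n\|$.
\item If $\bu_n^\top\bD(\bu_n)\le\eta_n\|\bu_n\|$, where $0\le\eta_n=o_p(1)$,
then $\|\bu_n\|\le\eta_n/c$ w.h.p.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:linear}}
(i) By averaging, it suffices to treat one machine, whose index we omit. Almost
surely no error is zero, and then Lemma~\ref{lem:scalar} gives, for all
$\bu\in\mathbb R^p$,
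\[
\|\bD(\bu)-\bH_n\bu\|\le K_n\|\bu\|^{1+\alpha},
\]
where
\[
\bH_n=\frac1n\sum_{i=1}^n\psi'(\varepsilon_i)\bX_i\bX_i^\top,\qquad
K_n=\frac Cn\sum_{i=1}^n|\varepsilon_i|^{\alpha-1}\|\bX_i\|^{2+\alpha}.
\]
By \eqref{eq:moments} and Assumption~\ref{as:design}, $\E K_n=O(1)$, so
$K_n=O_p(1)$. It remains to check that $\bH_n\to\bA$ in probability. We have
$\E\bH_n\to\bA$. Write $\psi'=\min(\psi',M)+(\psi'-M)_+$ with $M=n^{1/4}$.
Bounding the first part through its variance and the second through its mean
gives
\[
\E\|\bH_n-\E\bH_n\|
\le\frac Mn\Bigl(\sum_i\|\bX_i\|^4\Bigr)^{1/2}
+2\,\E\{\psi'(\varepsilon)-M\}_+\;\frac1n\sum_i\|\bX_i\|^2\longrightarrow0 .
\]

(ii) Shrink $\bu_n$ to $\bv_n=\theta_n\bu_n$, with $\theta_n\in[0,1]$ and
$\|\bv_n\|=\min\{\|\bu_n\|,\ \eta_n/c+1/n\}$. Part (i) applies to $\bv_n$, and
$\theta\mapsto\bu_n^\top\bD(\theta\bu_n)$ is nondecreasing because $\psi$ is.
Hence, w.h.p.,
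\[
c\|\bv_n\|^2\le\bv_n^\top\bD(\bv_n)\le\bv_n^\top\bD(\bu_n)\le\eta_n\|\bv_n\|.
\]
Thus $\|\bv_n\|\le\eta_n/c$, which forces $\bv_n=\bu_n$. \eop

\begin{lemma}\label{lem:pilot}
Put $\bu^0=\bbeta^0-\bbeta^\star$ and $\bS_n=-\nabla\tR(\bbeta^\star)$. Under
Assumptions~\ref{as:error} and~\ref{as:design},
\[
\bu^0=O_p(n^{-1/2}),\qquad
\sqrt N\,\bS_n\dto\mathcal N(\bzero,\varrho\bSigma),\qquad
\upsilon\to\varrho .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:pilot}}
Let $\bW_n=-\nabla\cR_N(\bbeta^\star)
=N^{-1}\sum_{\nu,i}\psi(\varepsilon_{\nu i})\bX_{\nu i}$. The summands of
$\sqrt N\,\bW_n$ are independent and centered, and their fourth moments sum to
$O(1/N)$. Lyapunov's theorem gives
$\sqrt N\,\bW_n\dto\mathcal N(\bzero,\varrho\bSigma)$.

By Assumption~\ref{as:error}(ii), $-\nabla\cR_N(\bbeta^0)$ has the same law as
$\bW_n$, so $\bD_N(\bu^0)=O_p(n^{-1/2})$. Lemma~\ref{lem:linear}(ii) with
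$\eta_n=\|\bD_N(\bu^0)\|$ yields the first claim. By
Lemma~\ref{lem:linear}(i), both $\bD_\nu(\bu^0)$ and $\bD_N(\bu^0)$ then equal
$\bA\bu^0+o_p(n^{-1/2})$. The second claim follows, since
\[
\bS_n=\bW_n+\bD_\nu(\bu^0)-\bD_N(\bu^0)=\bW_n+o_p(n^{-1/2}).
\]

Finally, the definition of $\upsilon$ can be rewritten as
\[
\upsilon-\varrho=(V-1)\,
\E\{\psi(\varepsilon^0_{\nu i})-\psi(\varepsilon_{\nu i})\}^2 .
\]
Assumption~\ref{as:design} gives $\max_{\nu,i}\|\bX_{\nu i}\|=O(n^{1/4})$, so
$\max_{\nu,i}|\varepsilon^0_{\nu i}-\varepsilon_{\nu i}|=O_p(n^{-1/4})$. As
$\psi$ is uniformly continuous, the difference in braces tends to zero in
probability, uniformly in $(\nu,i)$. Its fourth moment is at most
$16\,\E\psi(\varepsilon)^4$, so its second moment tends to zero uniformly as
well. \eop

\section*{Proof of Theorem~\ref{thm:scad}}

Write $\hbeta=\hbeta^{(S)}$, $\hu=\hbeta-\bbeta^\star$ and
$\bz=-\nabla\tR(\hbeta)$. Since $\tR-\cR_\nu$ is linear,
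\begin{equation}\label{eq:main}
\bD_\nu(\hu)=\bS_n-\bz .
\end{equation}
Let $\omega_l=\gamma'_\lambda(|b_l|)$, where $\bb=\hbeta$ for the first
objective in \eqref{eq:S} and $\bb=\bbeta^0$ for the second. At a local
minimizer, the directional derivatives along both directions of each coordinate
axis are nonnegative. This says that
\begin{equation}\label{eq:kkt}
|z_l|\le\omega_l\ \text{ for all }l,\qquad
z_l=\omega_l\sgn(\widehat\beta_l)\ \text{ if }\widehat\beta_l\ne0 .
\end{equation}
For $l>m$ we have $\widehat u_l=\widehat\beta_l$, hence $\widehat u_lz_l\ge0$.
Multiplying \eqref{eq:main} by $\hu$ therefore gives
\begin{equation}\label{eq:rate}
\hu^\top\bD_\nu(\hu)\le\eta_n\|\hu\|,\qquad
\eta_n=\|\bS_n\|+\sum_{l\le m}\omega_l ,
\end{equation}
and $\|\bS_n\|=O_p(n^{-1/2})$ by Lemma~\ref{lem:pilot}.

\begin{enumerate}[(i)]
\item Since $\omega_l\le\lambda\to0$, Lemma~\ref{lem:linear}(ii) gives
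$\|\hu\|\le\eta_n/c$ w.h.p., with $\eta_n=o_p(1)$. So $\bb$ is consistent in
both cases. For $l\le m$ it follows that w.h.p.\ $|b_l|>a\lambda$, and then
$\omega_l=0$ by \eqref{eq:scad}. Thus $\eta_n=\|\bS_n\|$ w.h.p., and
$\hu=O_p(n^{-1/2})=O_p(N^{-1/2})$.

\item By part (i) and Lemma~\ref{lem:linear}(i), equation \eqref{eq:main}
becomes
\begin{equation}\label{eq:linear}
\bA\hu=\bS_n-\bz+o_p(n^{-1/2}).
\end{equation}
In particular $\bz=O_p(n^{-1/2})$. For $l>m$ we also have $b_l=O_p(n^{-1/2})$.
As $\sqrt n\,\lambda\to\infty$, w.h.p.\ both $|b_l|$ and $|z_l|$ are less than
$\lambda$. Then $|z_l|<\lambda=\omega_l$, and \eqref{eq:kkt} forces
$\widehat\beta_l=0$.

\item We have shown that w.h.p.\ $z_l=0$ for $l\le m$ and $\widehat u_l=0$ for
$l>m$. The first $m$ rows of \eqref{eq:linear} thus read
\[
\varkappa\,\bSigma_{11}(\hbeta_1-\bbeta_1^\star)=\bS_{n,1}+o_p(n^{-1/2}),
\]
where $\bS_{n,1}$ is the first block of $\bS_n$. By Lemma~\ref{lem:pilot},
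$\sqrt N(\hbeta_1-\bbeta^\star_1)\dto
\mathcal N(\bzero,\varrho\varkappa^{-2}\bSigma_{11}^{-1})$, and
$\widetilde\bSigma_{11}$ converges to this positive definite covariance matrix.
\eop
\end{enumerate}

\section*{Proof of Theorem~\ref{thm:al}}

Relations \eqref{eq:main}--\eqref{eq:rate} hold for the minimizer
$\hbeta=\hbeta^{(A)}$ of \eqref{eq:A}, with
$\omega_l=\lambda(|\widehat\beta^{(L)}_l|+1/n)^{-\iota}$. For $l\le m$ we have
$|z_l|\le\omega_l=O_p(\lambda)=o_p(n^{-1/2})$. Lemma~\ref{lem:linear} therefore
gives $\hu=O_p(n^{-1/2})$ and \eqref{eq:linear}, and hence
$\bz=O_p(n^{-1/2})$. For $l>m$,
\[
\sqrt n\,\omega_l=n^{(1+\iota)/2}\lambda\,
\bigl(\sqrt n\,|\widehat\beta^{(L)}_l|+n^{-1/2}\bigr)^{-\iota}
\longrightarrow\infty\quad\text{in probability}.
\]
So w.h.p.\ $|z_l|<\omega_l$, and $\widehat\beta_l=0$ by \eqref{eq:kkt}. The
first $m$ rows of \eqref{eq:linear} now give the limit law as in part (iii)
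above. \eop

\medskip
The same bound shows that a LASSO fit with tuning parameter
$\lambda'=O(n^{-1/2})$, for instance $\lambda'=\lambda$, is an admissible
$\hbeta^{(L)}$. For the surrogate loss, apply Lemma~\ref{lem:linear}(ii) to
\eqref{eq:rate} with $\omega_l=\lambda'$. For the local or the pooled loss, do
the same with $(\bD_\nu,\bS_n)$ replaced by
$(\bD_\nu,-\nabla\cR_\nu(\bbeta^\star))$ or $(\bD_N,\bW_n)$; both of these
scores have second moment $O(1/n)$.

\end{document}
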